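# A Short Analysis of Two Cycle Canceling Algorithms for Minimum Cost Submodular Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Iwata, McCormick, and Shigeno that Tight Arc Cycle Canceling and Negative Arc Cycle Canceling solve the submodular flow problem in $O(n^4h\log(nC))$ time. As in their theorem, the network has $n$ nodes, $O(n^2)$ arcs, finite bounds, and integer costs of absolute value at most $C$, a base is given, and $h$ is the time for one exchange capacity. We observe that the lexicographic rule for choosing cycles puts the exchanges of a cycle in different layers of one chain of tight sets. Both the feasibility of a cancellation and the bound on the number of cancellations follow from this, by the same argument for the two algorithms.

## 1. Introduction

The submodular flow problem of Edmonds and Giles [4] asks for a cheapest flow whose boundary lies in a base polyhedron. Minimum cost flow and weighted polymatroid intersection are special cases. Section 2 gives the definitions.

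Let $n$ be the number of nodes, $C\ge1$ a bound on the absolute values of the integer arc costs, and $h\ge1$ the time taken by an oracle for exchange capacities. Cunningham and Frank [3] obtained a combinatorial polynomial algorithm by cost scaling, and Iwata, McCormick, and Shigeno [13] reduced its running time to $O(n^4h\log C)$. A capacity scaling algorithm appears in [5]. Cycle canceling was studied by Cui and Fujishige [2] and made polynomial by Wallacher and Zimmermann [20]. Iwata, McCormick, and Shigeno [14] then extended the minimum cost flow algorithms of [18] and [11] to submodular flow. Their main result [14, Theorem 3.12] is that both extensions run in $O(n^4h\log(nC))$ time.

The difficulty is that canceling a cycle can create exchange arcs anywhere in the auxiliary network. The usual remedy is a lexicographic choice of arcs. It goes back to Schönsleben [17] and Lawler and Martel [15], and was carried over to submodular flows by Frank [6] and to cycles by Cui and Fujishige [2]. Tardos, Tovey, and Trick [19] made it faster by means of layered networks. Fujishige and Zhang [10] and Frank and Miklós [7] give push-relabel algorithms for the problems without costs.

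The analysis in [14] follows the new arcs one exchange at a time. It orders the exchanges of a cycle so that a no-shortcut lemma applies, and traces each new arc back to two old ones by induction. It then turns new cycles into old ones by a case analysis (Lemmas 2.1, 2.2, 3.5, 3.7–3.9, and Theorem 3.10 there).

The strategy of this paper is to follow the tight sets instead. We sort the nodes by dual variable, then by strong component, then by number. The smallest tight sets containing the initial segments of this order form a chain. Each exchange selected by the lexicographic rule lies inside one layer of the chain, and no two share a layer. Hence the exchanges do not interact and the chain stays tight. This is Lemma 2.2, and Theorem 3.1 reads off from it everything that is needed about a cancellation.

The algorithms, the lexicographic rule, and the counting arguments of Sections 3.4 and 3.5 come from [14]. That paper only outlines its depth-first search, so we spell one out, using the customary current-arc pointers. Lemma 2.1 is the classical product structure of a face of a base polyhedron [9]. The inequality in Lemma 2.2 resembles the validity condition for push-relabel labels [7, 10], and level sets of such labels also play a central role in [16]. What we believe to be new is the chain argument of Lemma 2.2 and its use in Theorem 3.1.

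We use no lemma of [14] and no maximum submodular flow algorithm. Apart from standard facts on shortest paths and assignments, the only result quoted is the reduction from crossing families to lattices, stated in Section 2. The strongly polynomial and convex cost variants in [14, Sections 4 and 5] are separate results and are not treated here.

## 2. Submodular Flow

Let $V=\{1,\dots,n\}$ with $n\ge2$. Two subsets $X,Y$ *cross* if none of $X\cap Y$, $X-Y$, $Y-X$, $V-(X\cup Y)$ is empty. Let $\mathcal F\subseteq2^V$ contain $\emptyset$ and $V$, and let $f:\mathcal F\to\mathbf R$ have $f(\emptyset)=f(V)=0$. We assume that whenever $X,Y\in\mathcal F$ cross,
$$X\cap Y,\ X\cup Y\in\mathcal F\quad\text{and}\quad f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y).$$
The *bases* are the members of
$$\mathrm B(f)=\{x\in\mathbf R^V\mid x(V)=f(V),\ x(X)\le f(X)\text{ for all }X\in\mathcal F\}.$$
With $\chi_v$ denoting the unit vector of $v$, the *exchange capacity* at a base $x$ is
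$$\tilde r(x,v,w)=\sup\{\alpha\mid x+\alpha(\chi_v-\chi_w)\in\mathrm B(f)\}\qquad(v\ne w).$$

Fujishige [8] (see also [9]) proved that a nonempty $\mathrm B(f)$ can also be defined by a family and a function for which the conditions above hold for *all* pairs $X,Y$. The algorithms see $f$ only through exchange capacities, which depend only on the polyhedron. We therefore assume that $\mathcal F$ and $f$ have this stronger property.

A set $X\in\mathcal F$ is *tight* for a base $x$ if $x(X)=f(X)$. By submodularity, unions and intersections of tight sets are tight. So there is a smallest tight set $D_x(v)$ containing $v$. We write $w\preceq_xv$ if $w\in D_x(v)$, and this relation is reflexive and transitive. For $w\ne v$ it holds exactly when $\tilde r(x,v,w)>0$, and then $(w,v)$ is a *jumping arc* of $x$ with *capacity* $\tilde r(x,v,w)$.

**Lemma 2.1.** *Suppose that the sets $\emptyset=T_0\subseteq T_1\subseteq\dots\subseteq T_n=V$ are tight for each of the bases $x_1,\dots,x_n$. Let $y$ agree with $x_j$ on the layer $T_j-T_{j-1}$ for each $j$. Then $y$ is a base for which every $T_j$ is tight.*

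**Proof.** Let $X\in\mathcal F$. Since $T_{j-1}$ is tight for $x_j$ and $f$ is submodular,
$$y(X\cap(T_j-T_{j-1}))\le f((X\cap T_j)\cup T_{j-1})-f(T_{j-1})\le f(X\cap T_j)-f(X\cap T_{j-1}).$$
Summing over $j$ gives $y(X)\le f(X)$. Summing the equations $y(T_i-T_{i-1})=f(T_i)-f(T_{i-1})$ over $i\le j$ gives $y(T_j)=f(T_j)$. ∎

The next lemma is the key to the paper.

**Lemma 2.2.** *Let $\sigma$ and $\tau$ map $V$ into a totally ordered set, with $\sigma$ injective, and let $x$ be a base such that*
$$w\preceq_xv\ \Longrightarrow\ \tau(w)\le\sigma(v).\tag{1}$$
*Let $J$ be a set of jumping arcs $(w,v)$ with distinct heads, each having $\tau(w)=\sigma(v)$ and capacity at least $\alpha>0$. Then*
$$y=x+\alpha\sum_{(w,v)\in J}(\chi_v-\chi_w)$$
*is a base that also satisfies (1). An arc of $J$ with capacity exactly $\alpha$ is not a jumping arc of $y$.*

**Proof.** List the nodes as $v_1,\dots,v_n$ in increasing order of $\sigma$, and consider the tight sets
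$$T_j=D_x(v_1)\cup\dots\cup D_x(v_j).$$
By (1), every $w\in T_j$ has $\tau(w)\le\sigma(v_j)$.

An arc $(w,v_j)\in J$ has both ends in $T_j$. Since $\tau(w)=\sigma(v_j)$, we have $w\notin T_{j-1}$. Since $T_{j-1}$ is tight and $w\preceq_xv_j$, also $v_j\notin T_{j-1}$. Thus both ends lie in layer $j$, and an exchange along this arc keeps the whole chain tight.

Put $x_j=x+\alpha(\chi_{v_j}-\chi_w)$ if $J$ has an arc $(w,v_j)$, and $x_j=x$ otherwise. Lemma 2.1 shows that $y$ is a base for which every $T_j$ is tight. Hence $w\preceq_yv_j$ implies $w\in T_j$, and so $\tau(w)\le\sigma(v_j)$.

Finally, suppose that $(w,v_j)\in J$ and that $y+\delta(\chi_{v_j}-\chi_w)$ is a base for some $\delta>0$. Apply Lemma 2.1 with this base on layer $j$ and with $x$ on the other layers. The result is the base $x+(\alpha+\delta)(\chi_{v_j}-\chi_w)$, so the capacity of the arc exceeds $\alpha$. ∎

Now let $G=(V,A)$ be a loopless directed graph with $O(n^2)$ arcs, finite bounds $l\le u$, and integer costs $c$ with $|c(a)|\le C$. For $\varphi\in\mathbf R^A$, let $\partial\varphi(v)$ be the flow out of $v$ minus the flow into $v$. We call $\varphi$ *feasible* if $l\le\varphi\le u$ and $\partial\varphi\in\mathrm B(f)$. The submodular flow problem is to minimize $c\cdot\varphi$ over the feasible flows. As in [14], one base is given, and arithmetic operations, including rounding, take unit time.

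Let $\bar A$ consist of the reversals $\bar a$ of the arcs $a\in A$, with $c(\bar a)=-c(a)$. For a feasible $\varphi$, give $a$ the capacity $u(a)-\varphi(a)$ and $\bar a$ the capacity $\varphi(a)-l(a)$. The arcs of $A\cup\bar A$ with positive capacity are *residual*. The auxiliary graph $G_\varphi$ consists of the residual arcs and the jumping arcs of $\partial\varphi$, the latter with cost zero. For $p\in\mathbf R^V$, the *reduced cost* of $a=(w,v)$ is $c_p(a)=c(a)+p(w)-p(v)$.

Cycles are directed and repeat no node. To *cancel* a cycle $Q$ that contains a residual arc, let $\alpha$ be the least capacity on $Q$. For $a\in A$, raise $\varphi(a)$ by $\alpha$ if $a\in Q$, and lower it by $\alpha$ if $\bar a\in Q$. The new flow $\varphi'$ obeys the bounds, and if $J$ is the set of jumping arcs of $Q$, then
$$\partial\varphi'=\partial\varphi+\alpha\sum_{(w,v)\in J}(\chi_v-\chi_w).\tag{2}$$

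We need one direction of the well-known optimality criterion [9].

**Lemma 2.3.** *A feasible flow $\varphi$ is optimal if $G_\varphi$ has no cycle of negative cost.*

**Proof.** Shortest path distances give a $p$ with $c_p\ge0$ on $G_\varphi$. The inequalities for residual arcs say that $\varphi$ minimizes $c_p\cdot\psi$ over $l\le\psi\le u$. Those for jumping arcs say that each set $\{v\mid p(v)\ge\theta\}$ is a union of sets $D_{\partial\varphi}(v)$, and hence is tight. Up to an additive constant, $p$ is a nonnegative combination of the characteristic vectors of these sets. So $\partial\varphi$ maximizes $p\cdot y$ over the bases $y$. Now use $c\cdot\psi=c_p\cdot\psi-p\cdot\partial\psi$. ∎

## 3. The Two Cycle Canceling Algorithms

### 3.1. Overview

Both algorithms follow the successive approximation scheme of Goldberg and Tarjan [12]. A procedure Refine turns a $2\epsilon$-optimal flow into an $\epsilon$-optimal one by alternating dual updates with $O(n)$ calls to a subroutine Cycle Cancel.

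We describe the input to this subroutine in a form that covers both algorithms. It consists of two functions $\lambda,\mu:V\to\mathbf R$, a set $K\subseteq A\cup\bar A$ containing no arc together with its reversal, and a feasible flow $\varphi$ such that
$$w\preceq_{\partial\varphi}v\ \Longrightarrow\ \lambda(w)\le\mu(v).\tag{3}$$
The case $w=v$ is included. Let $H_\varphi$ be the subgraph of $G_\varphi$ formed by the residual arcs in $K$ and the jumping arcs $(w,v)$ with $\lambda(w)=\mu(v)$. Cycle Cancel keeps $\lambda,\mu,K$ fixed and cancels cycles of $H_\varphi$ until no residual arc lies on such a cycle.

The jumping arcs of $H_\varphi$ are transitive. Indeed, if $(w,t)$ and $(t,v)$ are two of them, then $w\preceq_{\partial\varphi}v$, and (3) gives
$$\lambda(w)=\mu(t)\ge\lambda(t)=\mu(v)\ge\lambda(w).\tag{4}$$
So either $w=v$ or $(w,v)$ is a jumping arc of $H_\varphi$.

### 3.2. The Two Relaxations

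#### 3.2.1. Tight Arc Cycle Canceling

Put $c^\epsilon(a)=\epsilon\lfloor c(a)/\epsilon\rfloor+\epsilon$, so that $c<c^\epsilon\le c+\epsilon$. Let $z(\varphi,\epsilon)\le0$ be the least $c^\epsilon$-cost of a possibly empty family of node-disjoint cycles in $G_\varphi$. The flow is *TA $\epsilon$-optimal* if $z(\varphi,\epsilon)=0$.

Computing $z(\varphi,\epsilon)$ is an assignment problem on two copies $v^+,v^-$ of each node. It has an edge $w^+v^-$ for each arc $(w,v)$ of $G_\varphi$, and an edge $v^+v^-$ of cost zero for each node. The dual problem maximizes $\sum_v(p(v^+)+p(v^-))$ subject to
$$p(w^+)+p(v^-)\le c^\epsilon(a)\quad(a=(w,v)\in G_\varphi),\qquad p(v^+)+p(v^-)\le0\quad(v\in V).\tag{5}$$

Given a solution $p$ of (5), put
$$\lambda(v)=p(v^+),\qquad\mu(v)=\epsilon-p(v^-),$$
and let $K$ consist of the arcs $a=(w,v)\in A\cup\bar A$ with $p(w^+)+p(v^-)=c^\epsilon(a)$. For such an arc,
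$$p(v^+)+p(w^-)\le-p(v^-)-p(w^+)=-c^\epsilon(a)<c(\bar a)<c^\epsilon(\bar a).$$
Thus $\bar a\notin K$, and $\bar a$ will satisfy (5) if it becomes residual.

For jumping arcs, (5) is the same as (3), and for $w=v$ it gives $\lambda(v)<\mu(v)$. Hence (3) holds, and $H_\varphi$ consists of the arcs for which (5) is an equation. Since $\lambda<\mu$, (4) shows that $H_\varphi$ has no two consecutive jumping arcs.

#### 3.2.2. Negative Arc Cycle Canceling

The flow is *NA $\epsilon$-optimal* with respect to $p\in(\epsilon\mathbf Z)^V$ if $c_p\ge-\epsilon$ on the residual arcs and $c_p\ge0$ on the jumping arcs. Here we put
$$\lambda=\mu=-p,\qquad K=\{a\in A\cup\bar A\mid c_p(a)<0\}.$$
Then (3) says exactly that $c_p\ge0$ on the jumping arcs. The reversal of an arc in $K$ has positive reduced cost, so it is not in $K$.

### 3.3. Eligible Cycles

Call a node *active* if it is the tail of a residual arc on a cycle of $H_\varphi$. Put $\rho_\varphi(w)=0$ if $w$ is active. Otherwise let $\rho_\varphi(w)$ be the least active $v$ such that $(w,v)$ is a jumping arc on a cycle of $H_\varphi$, or $n+1$ if there is none. A cycle of $H_\varphi$ is *eligible* if each of its jumping arcs $(w,v)$ has $v=\rho_\varphi(w)$. On such a cycle the head of a jumping arc is active, so the next arc is residual.

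For tight arcs this is exactly the rule of [14]. For negative arcs, [14] minimizes over cycles without consecutive jumping arcs. Our requirement that $v$ be active serves that purpose, and cycles that are eligible here are eligible there.

**Theorem 3.1.** *Let $\varphi$ be a feasible flow satisfying (3), and let $\varphi'$ result from canceling an eligible cycle $Q$. Then:*

*(a) $\varphi'$ is feasible and satisfies (3), and the arcs of least capacity on $Q$ are absent from $G_{\varphi'}$;*

*(b) every residual arc on a cycle of $H_{\varphi'}$ lies on a cycle of $H_\varphi$;*

*(c) $\rho_{\varphi'}(w)\ge\rho_\varphi(w)$ for every node $w$.*

**Proof.** Number the strong components of $H_\varphi$ in topological order, and let $\gamma(v)$ be the number of the component of $v$. Thus $\gamma(w)\le\gamma(v)$ for each arc $(w,v)$ of $H_\varphi$. Put $k(v)=v$ if $v$ is active, and $k(v)=n+v$ otherwise. We apply Lemma 2.2 to the lexicographically ordered triples
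$$\tau(w)=(\lambda(w),\gamma(w),\rho_\varphi(w)),\qquad\sigma(v)=(\mu(v),\gamma(v),k(v)).$$

To check (1), let $w\preceq_{\partial\varphi}v$. Then $\lambda(w)\le\mu(v)$ by (3). If equality holds, then $w=v$ or $(w,v)$ is a jumping arc of $H_\varphi$, so $\gamma(w)\le\gamma(v)$. If equality holds here too, then $\rho_\varphi(w)\le k(v)$. This is trivial when $w$ is active or $v$ is not, and otherwise it follows from the definition of $\rho_\varphi(w)$.

The map $\sigma$ is injective, and the jumping arcs $(w,v)$ of $Q$ have distinct heads and satisfy $\tau(w)=\sigma(v)$. By (2) and Lemma 2.2, $\varphi'$ is feasible, the arcs of least capacity disappear, and
$$w\preceq_{\partial\varphi'}v\ \Longrightarrow\ \tau(w)\le\sigma(v).\tag{6}$$
The three coordinates of (6) give the three assertions. The first coordinate is (3) for $\varphi'$, which completes (a).

The second coordinate gives $\gamma(w)\le\gamma(v)$ for each jumping arc $(w,v)$ of $H_{\varphi'}$. The residual arcs of $H_{\varphi'}$ were already in $H_\varphi$, because a new residual arc is the reversal of an arc in $K$. So $\gamma$ decreases along no arc of $H_{\varphi'}$, and it is constant on each cycle. This proves (b).

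In particular, a node that is active for $\varphi'$ was active for $\varphi$. This gives (c) when $\rho_{\varphi'}(w)=0$, and the case $\rho_{\varphi'}(w)=n+1$ is trivial. If $\rho_{\varphi'}(w)=v\in V$, then $\tau(w)$ and $\sigma(v)$ agree in their first two coordinates. The third gives $\rho_\varphi(w)\le k(v)=v$. ∎

Eligible cycles can be found without computing $\gamma$ or $\rho_\varphi$. We keep a set $L$ of residual arcs, stored by tail, and a pointer $\pi(w)$ for each node. A node is *live* if it is the tail of an arc in $L$.

**Cycle Cancel**

**Step 0:** Let $L$ be the set of residual arcs of $H_\varphi$, and put $\pi:=0$.

**Step 1:** While $L\ne\emptyset$, start a walk at a live node and continue it by the following rules.

- **(1–1)** At a live node, follow an arc of $L$.
- **(1–2)** At any other node $w$, add 1 to $\pi(w)$ as long as $\pi(w)\le n$ and $(w,\pi(w))$ is not a jumping arc of $H_\varphi$ with a live head. If now $\pi(w)\le n$, follow this arc. Otherwise delete from $L$ the arc by which the walk entered $w$, and end the walk.
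- **(1–3)** As soon as the walk repeats a node, cancel the cycle it has closed and end the walk. Delete from $L$ the arcs that are no longer residual. Add 1 to $\pi(w)$ for each jumping arc $(w,\pi(w))$ of the cycle that has disappeared.

A walk starts at a live node and jumps only to live nodes. Hence in (1–2) it has indeed entered $w$ by an arc of $L$.

**Theorem 3.2.** *Given a feasible flow satisfying (3), Cycle Cancel cancels only eligible cycles and stops in $O(n^3h)$ time. The final flow $\varphi$ is feasible and satisfies (3), and no residual arc lies on a cycle of $H_\varphi$.*

**Proof.** We show that two invariants hold throughout:

(i) $L$ contains every residual arc on a cycle of $H_\varphi$, so that active nodes are live;

(ii) $\pi\le\rho_\varphi$.

Both hold after Step 0. A pointer $\pi(w)$ moves only when $w$ is not live and $(w,\pi(w))$ is not a jumping arc of $H_\varphi$ with a live head. By (i) we then have $\rho_\varphi(w)\ne\pi(w)$, so the move preserves (ii).

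Suppose (1–2) deletes an arc entering $w$. Then $\rho_\varphi(w)=n+1$ by (ii). If the arc were on a cycle of $H_\varphi$, follow that cycle from $w$ to the tail $v$ of its first residual arc. The node $v$ is active, so $v\ne w$. By transitivity, $(w,v)$ is a jumping arc of $H_\varphi$, and it lies on a cycle. This gives $\rho_\varphi(w)\le v$, a contradiction. So the deletion preserves (i).

Let $(w,v)$ be a jumping arc of a cycle closed in (1–3). The node $w$ is not live, so it is not active. The node $v$ is live, so the next arc of the cycle is residual and $v$ is active. Hence
$$\rho_\varphi(w)\le v=\pi(w)\le\rho_\varphi(w),$$
and the cycle is eligible. By Theorem 3.1, canceling it preserves feasibility, (3), (i), and (ii). At the end $L$ is empty, so (i) gives the last assertion.

There are at most $n(n+1)$ pointer moves, each costing $O(h)$. Every walk ends with a deletion from $L$ or a pointer move, where for (1–3) we use Theorem 3.1(a). So there are $O(n^2)$ walks. Apart from pointer moves, a walk and its cancellation take $O(nh)$ time. ∎

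### 3.4. Refine

#### 3.4.1. Refine for Tight Arc Cycle Canceling

**Step 1:** Compute $z(\varphi,\epsilon)$ and an optimal dual solution $p$.

**Step 2:** While $z(\varphi,\epsilon)<0$, call Cycle Cancel and recompute $z(\varphi,\epsilon)$ and $p$.

**Lemma 3.3.** *This procedure turns a TA $2\epsilon$-optimal flow into a TA $\epsilon$-optimal flow in $O(n^4h)$ time.*

**Proof.** A family of node-disjoint cycles has at most $n$ arcs, and $c^\epsilon>c\ge c^{2\epsilon}-2\epsilon$. So initially $z\ge-2n\epsilon$. We claim that each iteration increases $z$.

After Cycle Cancel, the old $p$ still satisfies (5). For jumping arcs this is (3), and for new residual arcs it was checked in Section 3.2.1. Thus $z$ has not decreased. If $z$ were unchanged, $p$ would still be optimal. By complementary slackness, an optimal family would then consist of cycles of $H_\varphi$, and it would be nonempty because $z<0$. But $H_\varphi$ is acyclic, since its cycles can contain neither a residual arc nor two consecutive jumping arcs. This proves the claim.

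As $z$ is a multiple of $\epsilon$, there are at most $2n$ iterations. Each takes $O(n^3h)$ time for Cycle Cancel, $O(n^2h)$ to build $G_\varphi$, and $O(n^3)$ for the Hungarian method [1]. ∎

#### 3.4.2. Refine for Negative Arc Cycle Canceling

A residual arc with $c_p(a)<-\epsilon$ is called *improvable*, and so is its head.

**Step 1:** Call Cycle Cancel.

**Step 2:** While there is an improvable node $v$, do the following.

- **(2–1)** Subtract $\epsilon$ from $p$ on the set $W$ of nodes reachable from $v$ in $H_\varphi$.
- **(2–2)** Call Cycle Cancel.

**Lemma 3.4.** *This procedure turns an NA $2\epsilon$-optimal pair $(\varphi,p)$ into an NA $\epsilon$-optimal pair in $O(n^4h)$ time.*

**Proof.** We show that $p\in(\epsilon\mathbf Z)^V$ throughout, that $c_p\ge0$ on jumping arcs, that $c_p\ge-2\epsilon$ on residual arcs, and that no arc becomes improvable. Cycle Cancel respects these conditions, because it preserves (3) and creates only residual arcs of positive reduced cost.

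Step (2–1) lowers reduced costs only on arcs leaving $W$, and by exactly $\epsilon$. Such an arc is not in $H_\varphi$. Its reduced cost was therefore at least $0$ if it is residual, and at least $\epsilon$ if it is jumping. So (2–1) respects the conditions too.

An improvable arc entering $v$ belongs to $H_\varphi$ and lies on no cycle of it. Hence its tail is outside $W$, and (2–1) raises its reduced cost to at least $-\epsilon$. Thus $v$ is never improvable again, and there are at most $n$ iterations. Each takes $O(n^3h)$ time. ∎

### 3.5. Successive Approximation

Each algorithm runs the following loop with its own version of Refine.

**Algorithm Successive Approximation**

**Step 0:** Find a feasible flow $\varphi$, or report that there is none.

**Step 1:** Put $\epsilon:=2^{\lceil\log_2C\rceil}$ and $p:=0$.

**Step 2:** While $\epsilon\ge1/n$, halve $\epsilon$ and call Refine.

**Theorem 3.5** ([14, Theorem 3.12]). *Consider a submodular flow problem with $n$ nodes, $O(n^2)$ arcs, finite bounds, and integer costs of absolute value at most $C$, where $C\ge1$. Given a base and an exchange capacity oracle taking time $h$, both Tight Arc Cycle Canceling and Negative Arc Cycle Canceling find an optimal flow, or detect infeasibility, in $O(n^4h\log(nC))$ time.*

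**Proof.** Suppose first that a feasible flow is available. After Step 1 we have $c\ge-\epsilon$ and $c^\epsilon\ge0$ on $G_\varphi$, so the flow is $\epsilon$-optimal in both senses. Step 2 calls Refine $O(\log(nC))$ times. By Lemmas 3.3 and 3.4, each call restores $\epsilon$-optimality in $O(n^4h)$ time.

At the end $\epsilon<1/n$. Every cycle $Q$ of $G_\varphi$ then satisfies
$$c(Q)\ge c^\epsilon(Q)-n\epsilon\ge-n\epsilon\quad\text{(TA)},\qquad\text{or}\qquad c(Q)=c_p(Q)\ge-n\epsilon\quad\text{(NA)}.$$
So the integer $c(Q)$ exceeds $-1$, and $\varphi$ is optimal by Lemma 2.3.

For Step 0, [14] uses a variant of the algorithm of [10], but the case just proved is enough. Let $x$ be the given base and put $d=x-\partial l$, so that $d(V)=0$. For each node $v\ne1$, add an arc $(v,1)$ if $d(v)>0$, or an arc $(1,v)$ if $d(v)<0$, with bounds $0$ and $|d(v)|$. The flow that equals $l$ on the old arcs and saturates the new ones has boundary $x$, so it is feasible in the enlarged network.

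Give the new arcs cost 1 and the old arcs cost 0, and run Steps 1 and 2 with $C=1$. This takes $O(n^4h\log n)$ time. The original problem is feasible exactly when the optimal value is zero, and in that case the flow found on the old arcs is feasible for it. ∎
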